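# Agnostic Policy Search in Low-Rank Environments: The Horizon Exponent Is Twice the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In agnostic policy search, a learner competes with the best member of a policy class $\Pi$ without a realizable class of models or value functions. For time-homogeneous MDPs of rank $d$ and horizon $H$, the known bounds cover stationary memoryless policies and leave a gap between roughly $H^{d/2}$ and $H^{4d}\log|\Pi|$. Whether the horizon factor must multiply $\log|\Pi|$ was posed as an open question. We show that, for fixed rank and number of actions, the minimax number of episodes is $H^{2d\pm O(1)}\log|\Pi|/\epsilon^2$, up to logarithmic factors. The lower bound holds for stationary memoryless policies in fully observed MDPs. The upper bound extends to POMDPs with no observability condition, and to policies with unbounded memory if $\log|\Pi|$ is increased by the bit length of one observation. Part of the proof resembles the moment matching idea from short-term-memory POMDPs, which separates a policy's memory from the past of the environment.

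## 1 Introduction

Most guarantees for reinforcement learning with rich observations assume a small class containing the true model or value function. Agnostic policy search supplies only a class $\Pi$ of candidate policies. With $A$ actions and horizon $H$, importance sampling finds the best one from about $A^H\log|\Pi|$ episodes (Kearns et al., 1999). In general, the exponential dependence is unavoidable (Krishnamurthy et al., 2016).

As an example, consider choosing among many recurrent controllers for a robot with a camera. The physics is the same at every step and may have few degrees of freedom. However, nobody has a model of the images, and each controller may use everything it has seen.

Dann et al. (2021) showed that simple dynamics help even when they cannot be learned. For stationary memoryless policies in a time-homogeneous MDP of rank $d$, their algorithm uses $\tilde O((H/d)^{4d}A^{3d}\log|\Pi|/\epsilon^2)$ episodes. They proved a lower bound of order $(H/41d)^{d/2}/(H\epsilon^2)$ for rank $\Theta(d)$, and asked for one of the form $\Omega(H^d\log|\Pi|)$. Their algorithm extrapolates powers of a single matrix, so it does not cover policies with memory. This leaves the following question: *What is the sample complexity of agnostic policy search under low rank, and how much does memory add?*

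**Our contributions.** We determine the horizon exponent up to an additive absolute constant.

We first prove that $\Omega((H/80d)^{2d-8}\log|\Pi|/\epsilon^2)$ episodes are necessary in the setting of Dann et al. For every fixed $d\ge8$, this answers their question affirmatively.

Our main result is an algorithm that uses
$$(dA)^{O(d)}\,H^{2d+O(1)}\,\log(|\Pi||\mathcal O|)/\epsilon^2$$
episodes, up to logarithmic factors, where $\mathcal O$ is the observation space. It applies to any finite class of history-dependent policies in any time-homogeneous POMDP of rank $d$. For memoryless policies and additive rewards, the dependence on $\mathcal O$ disappears. The guarantee is statistical, and the algorithm is not computationally efficient.

Part of our analysis resembles the moment matching policy of Efroni et al. (2022). They observed that policy memory destroys the low rank of the Bellman error. They restored it in the analysis by averaging out the remembered past, and covered the resulting policy with a few uniform actions. Their construction needs a short memory and a decodable state. Ours needs neither.

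### 1.1 Related Work

The closest work is Dann et al. (2021), whose combination lock and hidden decoder we reuse in the lower bound. They assume only that each policy's transition matrix has rank $d$. We make the usual, stronger assumption that the transitions of all actions jointly have rank $d$. Our lower bound therefore holds in both models, while our upper bound is for the usual one. Jia et al. (2023) and Krishnamurthy et al. (2025) study agnostic learning through the structure of $\Pi$ or stronger access to the environment.

Polynomial bounds for low-rank MDPs and POMDPs use realizable function classes, together with decodability or observability in the partially observed case (Agarwal et al., 2020; Efroni et al., 2022; Uehara et al., 2022). For off-policy evaluation, Zhang and Jiang (2025) show that history-dependent policies are hard to evaluate if they are queried only on logged histories. We also query them on fictitious histories.

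Several tools come from elsewhere. Model elimination with test functions follows Sun et al. (2019), and links between values and short futures follow Uehara et al. (2022). Following long prefixes by short exhaustive tests goes back to automaton testing (Chow, 1978). Lemma B.3 adapts the minimax proof of the dense model theorem (Reingold et al., 2008). Our dyadic decompositions come from real interpolation (Bergh and Löfström, 1976). Finally, a uniform $k^{d-1}$ bound for products of $k$ matrices was conjectured by Epperlein and Wirth (2023) and appears in Colbrook and Stepaniants (2026, Theorem 2.1). Lemma B.1 proves the version we need, using the diagonal rescaling standard in that literature.

## 2 Preliminaries

**Notation.** We write $\mathrm{poly}$ for a polynomial in $d,A,H$ with absolute degree and coefficients. For a function class $\mathcal F$, let $\mathrm{ac}\,\mathcal F$ be the convex hull of $\pm\mathcal F$, and let
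$$\mathcal F^{[j]}=\{f\in2^j\,\mathrm{ac}\,\mathcal F:\|f\|_\infty\le1\}.$$
For a signed measure $e$, let $\|e\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,e\rangle|$.

**POMDPs.** A model has finite sets $\mathcal S$ and $\mathcal O$ of latent states and observations, of any size, and $A\ge2$ actions. An episode starts with $s_1\sim\mu$. At step $h\le H$, the agent sees $o_h\sim\mathbb O(\cdot|s_h)$ and chooses $a_h$. Then $s_{h+1}\sim\mathbb P(\cdot|s_h,a_h)$. The kernels do not depend on $h$. The learner does not know $\mathcal S,\mu,\mathbb O$ or $\mathbb P$.

**Assumption 2.1 (Rank $d$).** The distributions $\mu$ and $\mathbb P(\cdot|s,a)$, over all $(s,a)$, lie in a $d$-dimensional space $\mathcal U\subseteq\mathbb R^{\mathcal S}$.

Smaller ranks are covered by enlarging $\mathcal U$, with dummy states if needed. Low-rank MDPs are the case $o_h=s_h$, and including $\mu$ adds at most one to their usual rank. Let $\mathcal M$ be the set of all rank-$d$ models and $M^\star$ the true one.

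**Policies and values.** A history is a word $w=o_1a_1\cdots o_ka_k$ of length $|w|=k$. A policy specifies probabilities $\pi(a|w,o)$. We write $\pi(w'|w)$ for their product along a continuation $w'$, and $\pi(w)=\pi(w|\emptyset)$. A policy is *memoryless* if it uses only the current step and observation. The return $R(w)\in[0,1]$ is a known function of the full history, and $V^\pi_M=\mathbb E_M^\pi R$. Section 4.1 treats unknown rewards.

**Operators.** Give $\mathcal U$ the $\ell_1$ norm $\|\cdot\|$, and define
$$u(x)=\sum_sx(s),\qquad B(o,a)x=\sum_sx(s)\,\mathbb O(o|s)\,\mathbb P(\cdot|s,a).$$
Let $B(w)=B(o_k,a_k)\cdots B(o_1,a_1)$ and $x_w=\pi(w)B(w)\mu$. The probability of $w$ under $\pi$ is $u(x_w)=\|x_w\|$. Also,
$$\sum_o\max_a\|B(o,a)x\|\le\|x\|.\tag{1}$$

**Learning objective.** Given a finite class $\Pi$, we seek $\hat\pi$ with $V^{\hat\pi}_{M^\star}\ge\max_{\pi\in\Pi}V^\pi_{M^\star}-\epsilon$. We call such a policy $\epsilon$-optimal.

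## 3 Warmup: Memoryless Case

The exponent $2d$ is already visible in a combination lock. Suppose that a correct action advances the lock with probability about $d/H$, and a wrong action breaks it. A learner that guesses a few actions correctly opens the lock with probability about $H^{-d}$. If opening it only biases a coin by $\epsilon$, an episode yields about $\epsilon^2H^{-2d}$ nats of information. We show that this rate persists until the learner has collected a constant fraction of $\log|\Pi|$ nats.

**Theorem 3.1 (Lower bound).** There are absolute constants $c,C>0$ such that the following holds for $d\ge5$, $H\ge Cd$, $m\ge Cd\log H$ and $\epsilon\le1/100$. There is a family of fully observed two-action MDPs of rank $d$, and a class of $2^m$ stationary deterministic memoryless policies containing an optimal policy for each. Any algorithm that finds an $\epsilon$-optimal policy with probability at least $1/2$ in every member needs at least
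$$c\left(\frac H{80d}\right)^{2d-8}\frac m{\epsilon^2}$$
episodes, even if its output may lie outside the class. In this family, $\log|\mathcal O|=O(d\log H+\log(m/\epsilon))$.

The analysis in the next section gives a matching exponent.

**Corollary 3.2 (Upper bound, memoryless policies).** Suppose that the policies in $\Pi$ are memoryless and $R=\sum_hr_h(o_h,a_h)$. Then an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using
$$(dA)^{O(d)}H^{2d+O(1)}\,\epsilon^{-2}\log^{O(1)}(2/\epsilon)\,\log(2|\Pi|/\delta)$$
episodes.

All proofs for this section are in the appendices.

## 4 Main Results

Let $L=2d$, and call a word of length $L$ a *block*. We assume $H\ge L$, since otherwise importance sampling already gives our bounds. Fix an accuracy $\eta=2^{-J}$.

The algorithm uses two objects, constructed in Appendix B without data. The first is a class $\mathcal C$ of bounded functions of a block. The second is a *residual* $\rho_h^{M,\pi}(w,z)$, defined for histories $w$ of length $h-1$ and blocks $z$. It acts as a temporal-difference error for $\pi$ according to $M$.

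> **Algorithm 1: Elimination by moment matching**
>
> 1. Collect $N$ initial blocks with uniform actions. Retain the models in $\mathcal M$ that predict the empirical mean of every function in $\mathcal C$ to within $\eta$.
> 2. For $n=1,\dots,K$:
>    - Choose a retained $M_n$ and $\pi_n\in\Pi$ that maximize $V_M^\pi$ to within $\eta$.
>    - For each $h\le H-L+1$, collect $N$ pairs $(w,z)$ by running $\pi_n$ for $h-1$ steps and then acting uniformly for $L$ steps.
>    - Let $\mathcal I_{n,h}=\{\rho_h^{M_n,\pi_n}(\cdot,z):z\text{ a block}\}$. Discard every model that, for some $h$, mispredicts by more than $\eta$ the empirical mean of some function
>    $$2^{-j}\psi(w)\phi(z),\qquad0\le j\le J,\quad\psi\in\mathcal I_{n,h}^{[j]},\quad\phi\in\mathcal C^{[j]}.$$
> 3. Evaluate $\pi_1,\dots,\pi_K$ on fresh episodes to accuracy $\epsilon/4$, and output the best.

The data collection resembles $m$-GOLF of Efroni et al. (2022), with an optimistic roll-in followed by uniform actions. Here the number of uniform actions depends on the rank, however long the policy's memory is.

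**Theorem 4.1.** Let $\epsilon,\delta\in(0,1/2)$. Under Assumption 2.1, there are choices of $J,K,N$ for which Algorithm 1 returns an $\epsilon$-optimal member of $\Pi$ with probability at least $1-\delta$, using at most
$$(dA)^{O(d)}\,H^{2d+O(1)}\,\frac{\log^{O(1)}(2/\epsilon)}{\epsilon^2}\,\log\frac{2|\Pi||\mathcal O|}\delta$$
episodes. All hidden constants are absolute.

Together with Theorem 3.1, this shows that memory and partial observability change the horizon exponent by at most an additive constant.

### 4.1 Unknown Rewards

Suppose that action $a$ in state $s$ reveals a reward in $[0,1]$ with unknown mean $r(s,a)$, and that the objective is average reward per step. Assume that policies do not read rewards and that the final observation $o_{H+1}$ is visible. Both upper bounds continue to hold.

To see this, give each action a stopping copy. This copy plays the action, flips a coin whose bias is the observed reward, and moves to a visible absorbing state labeled $0$ or $1$. The learner can simulate the new model, which has rank $d+2$ and $2A$ actions. Modify each policy to stop at step $h$ with probability $1/(H-h+1)$. Its stopping time is then uniform, so its probability of being in state $1$ at step $H+1$ equals its original average reward.

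## 5 Challenges and Proof Overview

### 5.1 Challenges: Doubled Dimension and Large Bellman Rank

A natural approach fits a model on short episodes and extrapolates. The difference of two rank-$d$ models has dimension $2d$, so this amplifies errors by about $H^{2d}$ and costs $H^{4d}$ episodes. We must extrapolate within one model at a time.

Memory creates a second difficulty. For $x\in\mathcal U$, let
$$P_x(z)=A^{-L}u(B(z)x)$$
be the signed law of a block started from $x$ under uniform actions. The Bellman error is
$$\sum_w\langle\rho_h(w,\cdot),P_{x_w}\rangle.\tag{2}$$
The history appears both as the policy's memory and in the latent vector $x_w$. Hence (2) need not factor through $d$ dimensions. Efroni et al. (2022) show that the Bellman rank can be $\Omega(|\mathcal O|)$ even with two steps of memory.

### 5.2 Proof Overview & Moment Matching

With two steps of memory, the moment matching policy averages the memoryless rules $\pi(\cdot|w,\cdot)$ over a redrawn past $w$. We also use such rules, and weight them by their return in a fictitious future. We call the resulting functions of one observation *probes*. Low rank lets us use futures with short descriptions, so one small class of probes serves every model.

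The first step replaces the environment, in the analysis, by a *moment matching kernel*. This kernel nearly agrees with $B$ on all probes, and it has little variation that functions of probes cannot detect. A growth bound in dimension $d$ then expresses long-run values through tests on one block, with coefficients of size $H^{d+O(1)}$. This produces the residuals.

The second step separates the two occurrences of $w$ in (2). We bound (2) by errors that depend on the real past only through vectors $x_\psi=\sum_w\psi(w)x_w\in\mathcal U$. As in Efroni et al., this surrogate needs to control the Bellman error only under the candidate's own roll-in.

Finally, a retained model has small surrogate error on every earlier vector. A large error therefore reveals a new direction in $\mathcal U$, which can happen only a few times.

## 6 Conclusion

The horizon exponent of agnostic policy search under rank $d$ is $2d\pm O(1)$, and this factor multiplies $\log|\Pi|/\epsilon^2$. We have not determined the additive constant or optimized the factor $(dA)^{O(d)}$. It also remains open whether the same exponent is attainable for policies with memory without the $\log|\mathcal O|$ term, or under the weaker rank assumption of Dann et al.

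## Appendix A. Proof of Theorem 3.1

Let $k=d-4$, $p=4k/H$, $\Delta=44\epsilon$ and $\beta=10(20p)^{2k}$. We show that $N=\lfloor c'm/(\Delta^2\beta)\rfloor$ episodes do not suffice, for a small absolute constant $c'$.

**Construction.** There are $k+2$ phases, called $0,\dots,k$ and *dead*. An ordinary state consists of a context $i\in[m]$ and a tag. Tags correspond to pairs (phase, serial number) through an unknown bijection, with $400((N+1)H)^2$ possible serial numbers. There are two further states, *win* and *end*, which both lead to *end*. The only reward is $1$, at *win*.

Fix an unknown $\theta\in\{0,1\}^m$. Episodes start in phase $0$. Contexts and serial numbers are fresh and uniform at every step. From an ordinary state, the dynamics are as follows.

- With probability $1/H$, the process *terminates*. It moves to *win* with probability $1/2+\Delta\mathbf1\{\text{phase}=k\}$, and to *end* otherwise.
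- Otherwise, phases $k$ and *dead* persist. In any other phase, action $\theta_i$ advances the phase with probability $p$ and keeps it with probability $1-p$. The other action leads to *dead*.

This MDP has rank at most $k+4=d$. Let $\Pi$ contain all maps from contexts to actions. The map $\theta$ is optimal.

Call termination from phase $k$ by step $H-1$ a *success*. Every policy's value is a common constant plus $\Delta$ times its success probability. Absent termination, policy $\theta$ reaches phase $k$ within $\lfloor H/2\rfloor$ transitions with probability at least $1/2$. Termination occurs at a step in $(\lfloor H/2\rfloor,H-1]$ with probability at least $1/(4e)$. Thus $\theta$ succeeds with probability at least $1/22$, and any $\epsilon$-optimal policy succeeds with probability at least $1/44$.

Draw $\theta$ and the bijection uniformly, and run the learner's output as episode $N+1$. A correct learner makes this episode succeed with probability at least $1/88$.

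**Step 1: Removing the tags.** Drawing all serial numbers without replacement changes the experiment by at most $1/400$ in total variation. Each new tag is then uniform among unused tags, whatever the phase. We may therefore treat tags as part of the learner's internal randomness.

Let $\mathsf P$ be the resulting joint law of $\theta$ and the data, and let $\mathsf Q$ be the same law with $\Delta=0$. Under $\mathsf Q$, the data are independent of $\theta$. Let $\Lambda_n$ be the likelihood ratio after $n$ episodes, and let $\tau$ be the first $n$ with $\Lambda_n>e^{m/64}$.

**Step 2: Correct runs stay short before $\tau$.** Let $T_n$ be the length of the initial run of correct actions in episode $n$, up to termination. Fix $1\le t\le m/2$. Let $g$ be the probability that $T_n\ge t$, given $\theta$, the earlier data and the learner's randomness. It is the same function under both laws.

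We bound a high moment of $g$, as in Impagliazzo and Kabanets (2010). Put $\ell=\lfloor m/(2t)\rfloor\ge m/(4t)$. Under $\mathsf Q$, run $\ell$ conditionally independent copies of the first $t$ steps, revealing entries of $\theta$ when needed. At each step, the context is new with probability at least $1/2$. The action is then wrong with probability $1/2$. Hence $\mathbb E_{\mathsf Q}g^\ell\le(3/4)^{\ell t}$.

The weight $W=\Lambda_{n-1}\mathbf1\{\tau\ge n\}$ is at most $e^{m/64}$ and has $\mathsf Q$-mean at most $1$. Hölder's inequality gives
$$\mathsf P(\tau\ge n,T_n\ge t)=\mathbb E_{\mathsf Q}Wg\le(\mathbb E_{\mathsf Q}Wg^\ell)^{1/\ell}\le e^{t/16}(3/4)^t\le0.8^t.$$

**Step 3: Bounding the information.** Let $\xi_n$ be the success probability given $\theta$ and the episode's contexts, actions and termination time. Success needs $k$ advances in the first $T_n$ steps, so
$$\xi_n\le(pT_n)^k/k!\le(20p)^ke^{T_n/20}.$$
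Using $\xi_n\le1$ for longer runs, and $m\ge Cd\log H$,
$$\mathbb E_{\mathsf P}[\mathbf1\{\tau\ge n\}\xi_n^2]\le(20p)^{2k}\sum_{t\ge1}(0.8e^{0.1})^t+0.8^{\lfloor m/2\rfloor}\le\beta.$$
Only the final coin distinguishes the laws, and its KL divergence is at most $4\Delta^2\xi_n^2$. The chain rule gives $\mathbb E_{\mathsf P}\log\Lambda_{\tau\wedge N}\le4\Delta^2N\beta$. The negative part of this log likelihood ratio has $\mathsf P$-mean at most $1$. Therefore
$$\mathsf P(\tau\le N)\le64(4\Delta^2N\beta+1)/m\le1/400.$$

Episode $N+1$ succeeds with $\tau>N$ with probability at most $\sqrt\beta\le1/400$. Its total success probability in the original experiment is at most $3/400<1/88$, a contradiction. ∎

## Appendix B. Proofs for Sections 4 and 5

### B.1 Standard tools

**Bases.** By John's theorem, every norm $q$ on $\mathbb R^n$ has a Euclidean norm with $|x|\le q(x)\le\sqrt n|x|$. For seminorms, we apply this on the quotient. Every norm also has an *Auerbach basis* $(b_l,y_l)$, meaning that $x=\sum_ly_l(x)b_l$, $q(b_l)=1$ and $|y_l|\le q$.

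**Splitting.** For a compact class $\mathcal F$ on a finite set, convex duality gives
$$\|e\|_{\mathcal F^{[j]}}=\min_{e'}\big\{\|e'\|_1+2^j\|e-e'\|_{\mathcal F}\big\}.\tag{3}$$

**Complexity.** For a class bounded by $1$, let $\mathrm{comp}(\mathcal F)$ be the least $c\ge1$ such that its Rademacher complexity on any $N$ points is at most $\sqrt{c/N}$, for all $N$. With probability $1-\delta$, empirical means of $N$ independent samples are uniformly accurate to $O(\sqrt{(\mathrm{comp}(\mathcal F)+\log(1/\delta))/N})$.

A finite class has complexity $O(\log2|\mathcal F|)$. Taking $\mathrm{ac}$ preserves complexity. A union of $n$ classes of complexity $c$ has complexity $O(c+\log n)$.

Maurer (2016) shows that, for $\lambda$-Lipschitz maps $\chi_i:\mathbb R^n\to\mathbb R$ and independent random signs,
$$\mathbb E\sup_f\sum_i\varepsilon_i\chi_i(f(z_i))\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{i,l}\varepsilon_{il}f_l(z_i).$$
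Thus a $[-1,1]$-valued, $\lambda$-Lipschitz function of $n$ classes of complexity $c$ has complexity $O(1+\lambda^2n^2c)$. With symmetrization, the same inequality gives, for i.i.d. seminorms $p_i\le\lambda|\cdot|$ on $\mathbb R^n$,
$$\mathbb E\sup_{|x|\le1}\Big|\frac1m\sum_{i\le m}p_i(x)-\mathbb Ep_1(x)\Big|=O\big(\lambda\sqrt{n/m}\big).\tag{4}$$

### B.2 Growth of products

A *kernel* $F$ assigns a linear map on $\mathbb R^d$ to each pair $(o,a)$. A product $G=F_k\cdots F_1$ is the function $G(w)=F_k(o_k,a_k)\cdots F_1(o_1,a_1)$. Its *gain* in a norm $q$ is
$$\mathsf g_q(G)=\sup_{q(x)\le1}\ \max_\pi\sum_w\pi(w)\,q(G(w)x),$$
where $\pi$ ranges over all policies. Gain is subadditive and submultiplicative. We omit the subscript for $\|\cdot\|$, so (1) says $\mathsf g(B)\le1$. A single matrix counts as a kernel supported on one observation.

**Lemma B.1.** Let $\|\cdot\|$ and $q$ be norms on $\mathbb R^d$, and let $C,n\ge1$. There is a norm $\tilde q$ with
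$$q\le\tilde q\le d(12d^2Cn)^{d-1}q$$
and the following property. Any product of at most $n$ kernels, each with $\mathsf g\le1+1/n$ and $\mathsf g_q\le C$, has $\mathsf g_{\tilde q}\le6d$.

*Proof.* Write $|x|_\sigma=\sum_i\sigma_i|x_i|$. Simultaneously diagonalizing the two John norms gives coordinates and weights $\sigma_1\ge\dots\ge\sigma_d>0$ with
$$\|x\|\le|x|_1\le d\|x\|,\qquad q(x)\le|x|_\sigma\le d\,q(x).$$
Put $\kappa=12d^2Cn$, $\tau_1=\sigma_1$ and $\tau_{i+1}/\tau_i=\min\{1,\kappa\sigma_{i+1}/\sigma_i\}$. Then $1\le\tau_i/\sigma_i\le\kappa^{d-1}$, so $\tilde q=|\cdot|_\tau$ satisfies the stated comparison. Moreover,
$$\tau_i>\tau_l\quad\Longrightarrow\quad\tau_i/\tau_l\le\sigma_i/(\kappa\sigma_l).$$

In a weighted $\ell_1$ norm, gain is attained at a multiple of a coordinate vector. We can therefore compare gains entry by entry. Split each kernel as $F_t=U_t+E_t$, where $E_t$ holds the entries $(i,l)$ with $\tau_i>\tau_l$. Then
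$$\mathsf g_1(E_t)\le\mathsf g_\tau(E_t)\le dC/\kappa=1/(12dn).$$
Products of the $U_t$ vanish at those entries, so they satisfy $\mathsf g_\tau\le\mathsf g_1$. Products of the $F_t$ satisfy $\mathsf g_1\le3d$. Now use
$$F_k\cdots F_1=U_k\cdots U_1+\sum_tU_k\cdots U_{t+1}E_tF_{t-1}\cdots F_1.$$
Let $\beta$ be the largest $\mathsf g_1$ of a consecutive product of the $U_t$, including the empty product. The identity gives $\beta\le3d+\beta/4$, so $\beta\le4d$. Let $\alpha$ be the largest $\mathsf g_\tau$ of a consecutive product of the $F_t$. The identity now gives $\alpha\le4d+\alpha/3$, so $\alpha\le6d$. ∎

### B.3 Probes

Fix a sufficiently large integer $m_0=\mathrm{poly}$. A kernel is *sparse* if it is supported on at most $m_0$ observations and its entries are multiples of $m_0^{-2}$ in $[-m_0,m_0]$.

Choose $\pi\in\Pi$, a history $w$, an action $a$, indices $l,l'$, and a product $S$ of $H-|w|-1$ sparse kernels. The corresponding *probe* is
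$$o\mapsto\pi(a|w,o)\sum_{w'}\pi(w'|woa)\,R(woaw')\,S(w')_{ll'},\tag{5}$$
divided by its supremum norm if nonzero. The class $\mathcal B$ of probes does not depend on the model. Counting gives $\log|\mathcal B|\le\mathrm{poly}\cdot\log(2|\Pi||\mathcal O|)$.

Fix a model and $\pi\in\Pi$. For a kernel $F$ on $\mathcal U$, define
$$Q^F(w)x=\sum_{|w'|=H-|w|}\pi(w'|w)\,R(ww')\,u(F(w')x).$$
This is the value when the policy remembers $w$ and the environment restarts from $x$. Call $F$ *$q$-stable* if $|u|\le q$ and $\mathsf g_q(F^k)\le6d$ for all $k\le H$.

**Lemma B.2.** Let $F$ and $F'$ be $q$-stable.

1. The function $o\mapsto\pi(a|w,o)Q^F(woa)x$ lies in $\mathrm{poly}\cdot q(x)\,\mathrm{ac}\,\mathcal B$.
2. Suppose that $\|y((F-F')(\cdot,a)x)\|_{\mathcal B}\le\zeta q(x)$ for all $a,x$ and all linear functionals with $|y|\le q$. Then $|Q^F(w)x-Q^{F'}(w)x|\le\mathrm{poly}\cdot\zeta q(x)$.

*Proof.* Work in an Auerbach basis of $q$.

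*Item 1.* The coordinates of $x$ and $u$ are bounded by $q(x)$ and $1$. It therefore suffices to treat (5) with $S$ replaced by a power of $F$.

For a seminorm $p$, write $F^*p(x)=\sum_o\max_ap(F(o,a)x)$. Backward induction gives
$$\max_\pi\sum_w\pi(w)\,q((F_k\cdots F_1)(w)x)=F_1^*\cdots F_k^*q(x).$$
For $k<H$, let $p_k=\sum_{i=0}^k(F^*)^iq$. Then $q\le p_k\le6dHq$ and $F^*p_{k-1}\le p_k$.

Assume $F\ne0$, as otherwise it is already sparse. Let $\lambda(o)$ be a distribution proportional to the largest absolute entry of $F(o,\cdot)$. The entries of $F(o,a)/\lambda(o)$ are bounded by $6d^2$. Let $\hat\lambda$ be the empirical distribution of $m_0$ draws from $\lambda$. Round the entries of $(\hat\lambda/\lambda)F$ randomly and without bias to the grid. This gives a sparse kernel $S_k$ with mean $F$.

Before rounding, $S_k^*p_{k-1}$ is an average of i.i.d. $\mathrm{poly}$-Lipschitz seminorms with mean $F^*p_{k-1}$. Rounding changes it by at most $(\mathrm{poly}/m_0)q$. By (4), for large enough $m_0$ there is $\delta_k\ge0$ with
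$$S_k^*p_{k-1}\le(1+\delta_k)p_k,\qquad\mathbb E\delta_k\le1/H.$$
Draw these kernels independently, and use $S_k$ when $k$ steps remain. The random function (5) has the desired function as its mean. Its supremum norm is at most $6dH\prod_k(1+\delta_k)$, whose mean is at most $6edH$. Its mean therefore lies in $6edH\,\mathrm{ac}\,\mathcal B$.

*Item 2.* By telescoping, the difference equals
$$\sum_{|v|<H-|w|}\pi(v|w)\sum_{a,l}\sum_o\big[\pi(a|wv,o)Q^F(wvoa)b_l\big]\;y_l\big((F-F')(o,a)F'(v)x\big).$$
By item 1, each sum over $o$ is at most $\mathrm{poly}\cdot\zeta q(F'(v)x)$ in absolute value. Sum over $v$ using the stability of $F'$. ∎

### B.4 Moment matching kernels

Let $\nu=Ad^2$, the dimension of a tuple $B(o)=(B(o,a))_a$. Given a family $\mathcal X$ of maps $\mathbb R^\nu\to[-1,1]$, define the *tests at scale $j$* by
$$\mathcal T_j=\{o\mapsto\chi(2^jf_1(o),\dots,2^jf_\nu(o)):\chi\in\mathcal X,\ f_i\in\mathrm{ac}\,\mathcal B\}.$$
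These classes increase with $j$. We always include in $\mathcal X$ the map that clips its first coordinate to $[-1,1]$, so $\mathcal B^{[j]}\subseteq\mathcal T_j$.

**Lemma B.3.** There is a family $\mathcal X$, depending only on $d,A,H$, whose log-cardinality and Lipschitz constants are at most $\mathrm{poly}$, with the following property. For every model and $j\ge0$, there is a kernel $B_j$ with $\mathsf g(B_j)\le1+1/H$ such that every linear functional $\ell$ on tuples satisfies
$$\|\ell(B_j)\|_1+2^j\|\ell(B-B_j)\|_{\mathcal B}\le12\nu^2\,\|\ell(B)\|_{\mathcal T_j}.\tag{6}$$

The constant in (6) does not depend on $H$. This matters because it will be raised to the power $d-1$.

*Proof.* Let $\gamma$ be the largest power of two not exceeding $1/(9\nu^3H)$. Choose a Euclidean norm with $|x|\le\|x\|\le\sqrt d|x|$, and give tuples the Frobenius norm. By (1), $\sum_o|B(o)|\le Ad^{3/2}\le\nu$.

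**Step 1: A small family of seminorms.** For a finitely supported distribution $c$ on the Euclidean unit ball of $\mathcal U$, let
$$p_c(X)=\mathbb E_{b\sim c}\max_a\|X_ab\|.$$
Identify tuples with $\mathbb R^\nu$ using any orthonormal basis. We claim that a fixed family $\mathcal P$ of seminorms, with $\log|\mathcal P|\le\mathrm{poly}$, approximates every such $p_c$ to within $\gamma|\cdot|$.

Write $\|x\|=\sum_s|\langle g_s,x\rangle|$, where $\sum_s|g_s|\le d^{3/2}$. Sample $s$ in proportion to $|g_s|$. By (4), some $\mathrm{poly}$ many terms approximate this norm to within $(\gamma/3)|\cdot|$. Apply (4) again to replace $c$ by $\mathrm{poly}$ many atoms, with the same error. The result is a $\mathrm{poly}$-Lipschitz function of $\mathrm{poly}$ many parameters, each bounded by $\mathrm{poly}$: the sampled vectors and the basis. Rounding these parameters proves the claim.

**Step 2: Defining $\mathcal X$.** Take $p\in\mathcal P$ and powers of two $\bar s_1,\dots,\bar s_\nu\in[\gamma,2\nu]$. Let $Z$ be the compact convex set with support function $p$, and let $D=\mathrm{diag}(\gamma/\bar s_i)$. For $y\in\mathbb R^\nu$, define $z(y)$ and $t(y)$ by projecting $(y,0)$ onto
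$$\{(z+Dt,\ \gamma t/\sqrt\nu):z\in Z,\ t\in[-1,1]^\nu\}.$$
Projection is nonexpansive, so $t(\cdot)$ is $(\sqrt\nu/\gamma)$-Lipschitz. The formula for the distance to a convex set gives
$$|y-z(y)-Dt(y)|\le\gamma+\max_{|X|\le1}\{\langle y,X\rangle-p(X)-|DX|_1\}.\tag{7}$$
Put every coordinate of every such map $t$ into $\mathcal X$.

**Step 3: Minimax.** Fix the model and $j$. Apply John's theorem and the spectral theorem to the seminorm $\ell\mapsto\|\ell(B)\|_{\mathcal T_j}$. This gives orthonormal coordinates $B^1,\dots,B^\nu$ for which $s_i=\|B^i\|_{\mathcal T_j}$ satisfies
$$\sum_i|\ell_i|s_i\le\nu\|\ell(B)\|_{\mathcal T_j}.\tag{8}$$
Let $\bar s_i$ be the least power of two that is at least $\max\{s_i,\gamma\}$. For kernels with $|F(o)|\le|B(o)|$, and for $f\in(2^j\mathrm{ac}\,\mathcal B)^\nu$, define
$$\Phi(F;f,c)=\sum_o\Big[\langle f(o),B(o)-F(o)\rangle+p_c(F(o))-p_c(B(o))+|DF(o)|_1\Big].$$

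Given $(f,c)$, choose $p\in\mathcal P$ approximating $p_c$. Let $F(o)$ be $|B(o)|$ times a maximizer in (7) at $y=f(o)$. Since $\langle z(y),B(o)\rangle\le p(B(o))$, (7) implies
$$\langle y,B(o)-F(o)\rangle+p(F(o))-p(B(o))+|DF(o)|_1\le\langle Dt(y),B(o)\rangle+\gamma|B(o)|.$$
Each function $t_i\circ f$ is in $\mathcal T_j$. The right side therefore sums to at most $\sum_i\gamma s_i/\bar s_i+\gamma\nu\le2\gamma\nu$. Replacing $p$ by $p_c$ costs another $2\gamma\nu$.

The function $\Phi$ is convex and continuous in $F$, which ranges over a compact convex set, and it is affine in $(f,c)$. By the minimax theorem, one $F$ has $\Phi\le4\gamma\nu$ for all $(f,c)$. Setting $f=0$, or $c=\delta_0$, or both, shows that
$$\|F^i\|_1\le4\nu\bar s_i,\qquad2^j\|B^i-F^i\|_{\mathcal B}\le4\gamma\nu,\qquad\mathsf g(F)\le1+4\gamma\nu.$$

**Step 4: Small coordinates.** If $s_i\ge\gamma$, set $B_j^i=F^i$. Otherwise, use (3) to choose $B_j^i$ with $\|B_j^i\|_1+2^j\|B^i-B_j^i\|_{\mathcal B}\le s_i$. In both cases this sum is at most $12\nu s_i$, so (8) proves (6).

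The replacements change $F$ by total mass at most $5\nu^2\gamma$. Hence $\mathsf g(B_j)\le1+4\gamma\nu+5\sqrt d\,\nu^2\gamma\le1+1/H$. ∎

### B.5 Residuals

Let $\mathcal C$ consist of two kinds of functions of a block $z$:
$$2^{-j}\prod_{i=1}^kt_i(o_i)\mathbf1\{a_i=a_i'\},\qquad j\le J,\quad0\le k\le L,\quad t_i\in\mathcal T_j,$$
for arbitrary actions $a_i'$, and the *terminal functions* $\pi(z|w)R(wz)$, for $\pi\in\Pi$ and $|w|=H-L$. The outer factor $2^{-j}$ cancels the inner factor $2^j$ in the Lipschitz constant. Appendix B.1 therefore gives
$$\mathrm{comp}(\mathcal C)\le\mathrm{poly}\cdot\log\big(2(J+1)|\Pi||\mathcal O|\big).\tag{9}$$

**Proposition B.4.** There is $\Gamma=(J+1)(dA)^{O(d)}H^{d+O(1)}$ such that the following holds. For every $M\in\mathcal M$ and $\pi\in\Pi$, there are functions $\rho_0$ and $\rho_h(w,\cdot)$ in $\mathrm{ac}\,\mathcal C$, for $1\le h\le H-L+1$ and $|w|=h-1$, with these properties.

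1. In model $M$, $|\langle\rho_h(w,\cdot),P_x\rangle|\le\eta\|x\|$ for all $x\in\mathcal U$.
2. In every model,
$$V^\pi/\Gamma=\langle\rho_0,P_\mu\rangle-\sum_h\sum_{|w|=h-1}\langle\rho_h(w,\cdot),P_{x_w}\rangle.$$

*Proof.* All constructions take place in $M$.

**Step 1: Short tests control long tests.** Let $\mathcal Y_j$ contain the matrices $Y=\sum_ot(o)B(o,a)$, for all $t\in\mathcal T_j$ and all $a$. They are contractions by (1). With $C=24d^3$, define the norm
$$q_j(x)=\eta\|x\|+\sup_{k\ge0}\ \sup_{Y_i\in\mathcal Y_j}C^{-k}|u(Y_k\cdots Y_1x)|.$$
Then $|u|\le q_j$ and $q_j(Yx)\le Cq_j(x)$. Lemma B.1 with $n=L$ gives
$$q_j(Y_L\cdots Y_1x)\le6d^2C^{2d-2}q_j(x)\le C^Lq_j(x)/2.$$
Every term with $k\ge L$ in the supremum is thus at most $q_j(x)/2$. Consequently,
$$q_j(x)\le2\eta\|x\|+2\max_{k<L}\sup_{Y_i}|u(Y_k\cdots Y_1x)|.\tag{10}$$

**Step 2: A stable norm.** Apply (6) to the functionals $X\mapsto y_l(X_ax)$, using an Auerbach basis of $q_j$. For every $i\le j$, this gives $\mathsf g_{q_j}(B_i)\le C':=12\nu^2AdC$. Lemma B.1 with $n=H$ now supplies a norm
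$$q_j\le\tilde q_j\le\Gamma_0q_j,\qquad\Gamma_0=d(12d^2C'H)^{d-1}=(dA)^{O(d)}H^{d-1}.$$
All $B_i$ with $i\le j$ are $\tilde q_j$-stable. Every $Y\in\mathcal Y_j$ has $\tilde q_j$-operator norm at most $6d$.

**Step 3: Decomposing the value.** Put $\Delta_0=Q^{B_0}$ and $\Delta_j=Q^{B_j}-Q^{B_{j-1}}$. By (6) and Step 2, the pair $B_j,B_{j-1}$ satisfies Lemma B.2 in the norm $\tilde q_j$, with $\zeta=\mathrm{poly}\cdot2^{-j}$. For $j=0$ we use stability directly. Thus, for some $\Gamma_1=\mathrm{poly}\cdot\Gamma_0$ and every $b$ with $q_j(b)\le4$,
$$|\Delta_j(w)b|\le\Gamma_12^{-j},\qquad\big[o\mapsto\pi(a|w,o)\Delta_j(woa)b\big]\in\Gamma_1\,\mathrm{ac}\,\mathcal B.\tag{11}$$
Apply the same lemma to $B,B_J$ in the norm $\|\cdot\|$. After enlarging the polynomial in $\Gamma_1$, we obtain
$$\Big|Q^B(w)x-\sum_{j\le J}\Delta_j(w)x\Big|\le\Gamma_1\eta\|x\|.$$

**Step 4: Reading the value from a block.** Consider the functionals $x\mapsto u(Y_k\cdots Y_1x)$ with $k<L$, together with all functionals bounded by $\eta\|\cdot\|$. From this compact spanning set, choose a basis $y_{j1},\dots,y_{jd}$ of maximum volume. Let $b_{jl}$ be the dual basis. By Cramer's rule, every functional in the set is bounded by $1$ on each $b_{jl}$. Hence (10) gives $q_j(b_{jl})\le4$.

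A basis functional of the first kind equals $\langle A^k\phi_{jl},P_x\rangle$, where $\phi_{jl}$ is a product of $k=k_{jl}<L$ tests and action indicators. Summing over these functionals only, define
$$G(w,z)=\sum_{j,l}\big(\Delta_j(w)b_{jl}\big)A^{k_{jl}}\phi_{jl}(z).$$
Each omitted functional contributes at most $\Gamma_12^{-j}\eta\|x\|$. Therefore
$$|\langle G(w,\cdot),P_x\rangle-Q^B(w)x|\le3d\,\Gamma_1\eta\|x\|.\tag{12}$$

**Step 5: Taking differences.** The function $G$ reads at most $L-1$ steps of its block. Write $z=oaz'$, take $\Gamma=6(J+1)d\,\Gamma_1A^{L+1}$, and define $\Gamma\rho_0=G(\emptyset,\cdot)$ and
$$\Gamma\rho_h(w,z)=\begin{cases}G(w,z)-A\,\pi(a|w,o)\,G(woa,z'),&h\le H-L,\\ G(w,z)-A^L\pi(z|w)R(wz),&h=H-L+1.\end{cases}$$
By (11), each function $o\mapsto\pi(a|w,o)\Delta_j(woa)b_{jl}$ is $\Gamma_12^{-j}$ times a member of $\mathcal B^{[j]}\subseteq\mathcal T_j$. Expanding over $j,l$ and the first action shows that all residuals lie in $\mathrm{ac}\,\mathcal C$.

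In any model, the integral of the subtracted term against $P_x$ is
$$\sum_{o,a}\pi(a|w,o)\,\langle G(woa,\cdot),P_{B(o,a)x}\rangle$$
for $h\le H-L$. At the last index, it is that model's $Q^B(w)x$. Item 2 follows by telescoping. Item 1 follows from (1), (12) and the identity $Q^B(w)x=\sum_{o,a}\pi(a|w,o)Q^B(woa)B(o,a)x$. ∎

### B.6 A low-dimensional surrogate for the Bellman error

From now on, $\mathcal U$, $P_x$ and $x_w$ refer to $M^\star$. For a candidate $M$, define a norm on $\mathcal U$ by
$$E_{M,j}(x)=\eta\|x\|+\min_{x'\in\mathcal U^M}\Big\{2^{-j}\|P_x-P^M_{x'}\|_{\mathcal C^{[j]}}+\eta\|x'\|\Big\}.$$
It satisfies $E_{M,j-1}\le2E_{M,j}$ and $E_{M,j}(x)\le(\eta+2^{-j})\|x\|$.

**Lemma B.5.** Let $\rho=\rho_h^{M,\pi}$, let $\mathcal I=\{\rho(\cdot,z)\}_z$, and put $x_\psi=\sum_{|w|=h-1}\psi(w)x_w$. Then
$$\Big|\sum_w\langle\rho(w,\cdot),P_{x_w}\rangle\Big|\le2d\eta+3d^2\sum_{j=0}^J\max_{\psi\in\mathcal I^{[j]}}E_{M,j}(x_\psi).$$

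*Proof.* Write $E_j=E_{M,j}$ and $\mathcal E_x(w)=\langle\rho(w,\cdot),P_x\rangle$. Take the minimizing $x'$ in $E_j(x)$, and split $P_x-P^M_{x'}=e'+e''$ by (3).

The function $w\mapsto\langle\rho(w,\cdot),e'\rangle$ lies in $2^jE_j(x)\,\mathrm{ac}\,\mathcal I$. By Proposition B.4, it differs from $\mathcal E_x$ pointwise by at most $\|e''\|_{\mathcal C}+\eta\|x'\|\le E_j(x)$.

Make this choice on an Auerbach basis $(b_l,y_l)$ of $E_j$, and extend it linearly. We obtain a linear map $x\mapsto f_{j,x}$ with
$$f_{j,x}\in d\,2^jE_j(x)\,\mathrm{ac}\,\mathcal I,\qquad\|\mathcal E_x-f_{j,x}\|_\infty\le d\,E_j(x).$$
Set $f_{-1,x}=0$. The bounds $E_{j-1}\le2E_j$ and $|\rho|\le1$ imply
$$f_{j,x}-f_{j-1,x}\in3d\,E_j(x)\,\mathcal I^{[j]}.$$
At $x=b_l$, write this difference as $3d\,\psi_l$. By linearity,
$$\Big|\sum_w(f_{j,x_w}-f_{j-1,x_w})(w)\Big|=3d\,\Big|\sum_ly_l(x_{\psi_l})\Big|\le3d^2\max_{\psi\in\mathcal I^{[j]}}E_j(x_\psi).$$
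Sum over $j$. The remainder is at most $d\sum_wE_J(x_w)\le2d\eta$. ∎

### B.7 Proof of Theorem 4.1

Let $K_0=\lceil cd\log(2d/\eta)\rceil$ for a large absolute constant $c$, and let $K=(J+1)K_0$.

**Step 1: Concentration.** The class $\mathcal I_{n,h}$ has at most $(A|\mathcal O|)^L$ members and is fixed before its data are collected. The functions tested in round $n$ have the form
$$2^{-j}\,\mathrm{clip}(2^jf_1)\,\mathrm{clip}(2^jf_2),\qquad f_1\in\mathrm{ac}\,\mathcal I_{n,h},\quad f_2\in\mathrm{ac}\,\mathcal C.$$
This expression is $\sqrt2$-Lipschitz in $(f_1,f_2)$. By (9), the choice
$$N=\mathrm{poly}\cdot\eta^{-2}\log(2K|\Pi||\mathcal O|/\delta)$$
makes every tested empirical mean $\eta$-accurate with probability at least $1-\delta/2$. Assume this event. Then $M^\star$ is never discarded.

**Step 2: Bounding the optimality gap.** In round $n$, let $\mathsf E_n$ be the maximum of $E_{M_n,j}(x_\psi)$ over $h$, $j$ and $\psi\in\mathcal I_{n,h}^{[j]}$. Let $j_n$ and $x^n=x_\psi$ attain it. Note that $\|x^n\|\le1$.

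Apply item 2 of Proposition B.4 to both $M_n$ and $M^\star$. Their initial terms differ by at most $2\eta$. Item 1 bounds the residual terms under $M_n$, and Lemma B.5 bounds them under $M^\star$. With optimism, this gives
$$\max_{\pi\in\Pi}V^\pi_{M^\star}-V^{\pi_n}_{M^\star}=O\big(\Gamma Hd^2(J+1)(\mathsf E_n+\eta)\big).\tag{13}$$

**Step 3: Using the earlier tests.** For $s<n$, the model $M_n$ passed the tests involving the function $\psi$ that defines $x^s$. In the definition of $E_{M_n,j_s}$, take $x'$ to be the corresponding vector $x_\psi$ computed in $M_n$. Its norm is at most $1$, so
$$E_{M_n,j_s}(x^s)\le\eta+2\eta+\eta=4\eta.$$

**Step 4: Using low rank.** Some $K_0$ rounds share one value of $j_n$. Restrict attention to them. In Euclidean coordinates with $|x|\le\|x\|\le\sqrt d|x|$, let
$$\Sigma_n=\eta^2I+\sum_{s<n}x^s(x^s)^\top.$$
If $(x^n)^\top\Sigma_n^{-1}x^n>1$ in every such round, the determinant at least doubles each time. Then $2^{K_0}\le(1+K_0/\eta^2)^d$, contrary to the choice of $K_0$.

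Some round therefore has $x^n=\sum_{s<n}c_sx^s+\eta v$, with $\sum_sc_s^2+|v|^2\le1$. Step 3 and the triangle inequality give
$$\mathsf E_n\le4\eta\sqrt{K_0}+2\eta\sqrt d.$$

**Step 5: Choosing the accuracy.** For this round, (13) is at most $\epsilon/2$ for a choice of $J$ with
$$\eta^{-1}=2^J=(dA)^{O(d)}H^{d+O(1)}\epsilon^{-1}\log^{O(1)}(2/\epsilon).$$
The final evaluation uses $O(K\epsilon^{-2}\log(K/\delta))$ episodes and, with probability at least $1-\delta/2$, loses at most another $\epsilon/2$. The earlier steps use at most $(KH+1)N$ episodes. Substituting the parameters proves the theorem. ∎

### B.8 Proof of Corollary 3.2

The size of $\mathcal O$ entered only through the complexities of the probes, the terminal functions and the classes $\mathcal I_{n,h}$. Suppose now that the policies are memoryless and the return is additive.

Every probe lies in the span of $\pi_h(a|\cdot)$ and $\pi_h(a|\cdot)r_h(\cdot,a)$, for some $\pi,h,a$. For each $\pi$, the terminal functions also lie in a two-dimensional space. Finally, $Q^F(w)$ is affine in the reward accumulated along $w$, for histories of a fixed length. The same is therefore true of every member of $\mathcal I_{n,h}$.

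The functions bounded by $1$ in a two-dimensional space have complexity $O(1)$, by an Auerbach basis. All three classes thus have complexity $O(\log(2AH|\Pi|))$. The proof of Theorem 4.1 now gives the stated bound. ∎
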